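# On Universal Perturbations and the Price of Not Knowing the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomization method adds noise while records are being collected, so the noise distribution is fixed before the data are seen. Aggarwal compared gaussian and uniform noise against an adversary who links a perturbed record to a public database, and found the gaussian preferable in high dimensions. We determine how good a distribution can be when it must serve all databases. Call a noise vector *λ-universal* if, on every $d$-dimensional database and for every prior, its re-identification risk is at most $\lambda$ times that of any noise with independent coordinates of variance at most one. The competing noise may be designed for the database. For fixed $\lambda>1$, i.i.d. gaussian noise needs variance $\Omega(d/\log d)$ to be universal. We show that the least variance of a universal noise with independent coordinates is

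$$(1+o(1))\left(\frac{243\,d}{256\ln\lambda}\right)^{1/3}\qquad\text{as } d/\ln\lambda\to\infty .$$

For fixed $\lambda$, the order $d^{1/3}$ cannot be improved by giving the universal noise dependent coordinates, by assuming equal priors, or by tuning its overall level to the data. More generally, if it may be selected using $b\le\sqrt d$ bits per attribute about the data, the least variance is $\Theta\big((d/(1+b)^2)^{1/3}\big)$.

## 1 Introduction

Randomization protects a record by adding independent noise to each attribute [2]. Aggarwal [1] studied this method when the adversary holds a public database and ranks its records by their likelihood fit to a perturbed record. He argued that the standard deviation must grow as the square root of the dimensionality for gaussian noise, and at least linearly for uniform noise. He attributed further weaknesses of the method to the fact that it perturbs each record in ignorance of the others.

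That analysis leaves open whether some third distribution is much better than the gaussian, and how much ignorance of the data really costs. We treat the two questions together. Suppose that a designer who knew the database could protect it with independent noise of variance one per attribute. We ask how much variance is needed to match that protection with a distribution chosen in advance. Our contributions are the following.

(1) We construct one perturbing distribution, of variance $O(d^{1/3})$, which matches every such designer on every database up to a fixed factor $\lambda>1$ in risk. It has a flat-topped core and truncated inverse-square tails. I.i.d. gaussian and uniform noise need variance $\Omega(d/\log d)$ and $\Omega(d)$ for the same guarantee.

(2) When the adversary may have any prior, the construction is optimal among perturbations with independent coordinates, including the leading constant. As $\lambda\to1$ it is optimal among all additive perturbations.

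(3) For fixed $\lambda$, the order $d^{1/3}$ is optimal among all additive perturbations even with equal priors. The hard databases have identity covariance, so the rule in [1] of making noise proportional to attribute variance does not help.

(4) For fixed $\lambda$, we find the trade-off between variance and knowledge of the data up to constant factors. On the order of $\sqrt d$ bits per attribute are necessary and sufficient to come within a constant factor of the informed designer.

The earlier optimizations of noise known to us fix the task in advance. Pääkkönen [9] minimizes maximal leakage for a scalar in a known interval. Bienstock, Polychroniadou and Wei [3] show that gaussian noise is asymptotically optimal among additive mechanisms for high-dimensional differential privacy. The universality of Ghosh, Roughgarden and Sundararajan [6] ranges over users' loss functions under one privacy constraint.

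The closest question is that of Liu, Hassani and Urbanke [7], who find the best channel that is degraded with respect to all binary-input symmetric channels of a given capacity. Our inputs range over $\mathbb R^d$, and our family is defined by a variance bound. Comparing additive noises through convolution factors is due to Boll and Torgersen [4, 11]. Lou, Bresler and Pananjady [8] convert Laplace, Erlang and uniform noise into other noises by building a signed kernel and repairing its negative part. We use the same idea, but need one target that works for all sources of bounded variance. To our knowledge, the least variance of such a target has not been determined before.

Section 2 defines risk and universality. Section 3 gives the construction and the matching lower bound. Section 4 treats equal priors and partial knowledge of the data. Section 5 discusses the scope of the results.

## 2 Effects of the Perturbation on Linkage Risk

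A *perturbation* is a zero-mean random vector $W\in\mathbb R^d$. Its *variance* is $\operatorname{var}(W)=\frac1d\sum_iE[W_i^2]$. It is a *product* perturbation if its coordinates are independent, which is the model of [1]. A product perturbation is *standard* if each coordinate has variance at most one. The coordinates may have different laws, and we do not require densities.

A *database* is a finite set $\mathcal D\subset\mathbb R^d$ with a prior distribution. A record $X$ is drawn from the prior, and the adversary sees $Z=X+W$, with $W$ independent of $X$. The adversary knows the database and the law of $W$.

**Definition 2.1** *The risk $R_k(\mathcal D,W)$ is the largest probability with which a list of at most $k$ records, computed from $Z$, contains $X$.*

For $k=1$ this is the vulnerability of Smith [10]. To connect it with [1], let $kr$ be the number of records, including $X$, whose likelihood given $Z$ is at least that of $X$. Likelihoods are taken with respect to a common dominating measure. The record is *$k$-randomized* when $kr\ge k$.

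**Observation 2.1** *With equal priors, $P(kr\le k)\le R_k\le E[\min(1,k/kr)]$.*

Indeed, an optimal adversary lists the $k$ records of best fit and breaks ties at random. If $kr\le k$, the list contains $X$. If $kr>k$ and $j$ records fit strictly better than $X$, it contains $X$ with probability $(k-j)_+/(kr-j)\le k/kr$. In particular, $R_1\ge1-\epsilon$ implies $P(kr=1)\ge1-2\epsilon$.

**Definition 2.2** *Let $\lambda>1$. A perturbation $W$ is $\lambda$-universal if*

$$R_k(\mathcal D,W)\le\lambda\,R_k(\mathcal D,Y)\tag{1}$$

*for every database $\mathcal D$, every $k$ and every standard perturbation $Y$.*

Rescaling the database shows that $\sigma W$ then competes with all product perturbations whose coordinate variances are at most $\sigma^2$. Thus $\operatorname{var}(W)$ is the factor paid for not knowing the data.

Universality also transfers the quantile guarantees of [1]. Suppose that priors are equal and some standard $Y$ gives $P(kr<k)\le q$. By Observation 2.1, $W$ gives $P(kr\le j)\le\lambda(q+j/k)$ for every $j$.

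Our upper bounds use a multiplicative form of the convolution criterion of [4, 11].

**Definition 2.3** *A law $f$ on $\mathbb R$ covers a law $w$ at cost $c$ if $w\le f*v$, as measures, for some nonnegative measure $v$ of total mass at most $c$.*

Translating either law does not affect this relation.

**Lemma 2.1** *Let $Y$ and $W$ be product perturbations. If the law of $Y_i$ covers that of $W_i$ at cost $\lambda^{1/d}$ for every $i$, then (1) holds for all $\mathcal D$ and $k$.*

**Proof:** Normalize the $d$ measures $v$, and draw an independent vector $U$ from their product. The law of $W$ is at most $\lambda$ times the law of $Y+U$. An adversary who sees $X+Y$ can add $U$ and then run the best attack against $W$. This succeeds with probability at least $R_k(\mathcal D,W)/\lambda$. ■

Call a law *$L$-bounded* if it has mean zero, variance at most one, and support in $[-L,L]$.

**Lemma 2.2** *Let $L>2$, and let $f$ have mean zero and variance at most one. There is an $L$-bounded law $f^\circ$ such that, whenever $f^\circ$ covers $w$ at cost $c$, $f$ covers $w$ at cost $c/(1-(L-1)^{-2})$.*

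**Proof:** Condition $f$ on $[-(L-1),L-1]$, which has probability at least $1-(L-1)^{-2}$. This does not increase the second moment, so the new mean lies in $[-1,1]$. Center the conditioned law to obtain $f^\circ$. Then $f$ is at least $1-(L-1)^{-2}$ times a translate of $f^\circ$. ■

## 3 Effects of Dimensionality on Universal Perturbations

The exponent $1/3$ has a simple explanation. A standard perturbation can jump by $t$ with probability about $1/t^2$ in each attribute, so jumps as large as $\sqrt d$ occur in a typical record. A universal perturbation whose core has width $a$ must imitate each possible jump to within about $a$. There are about $\sqrt d/a$ jump sizes to imitate, and each costs one unit of variance. The total $a^2+\sqrt d/a$ is smallest when $a^2$ has order $d^{1/3}$.

This section proves the precise statement.

**Theorem 3.1** *As $d/\ln\lambda\to\infty$, the infimum of the variances of $\lambda$-universal product perturbations is*

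$$(1+o(1))\left(\frac{243\,d}{256\ln\lambda}\right)^{1/3}.$$

*The upper bound uses i.i.d. symmetric coordinates. If also $\lambda\to1$, the same formula holds for the infimum over all $\lambda$-universal perturbations.*

With $T^2=d/\ln\lambda$ and $a=(3T/2)^{1/3}$, the leading term equals $\frac34a^2$.

### 3.1 Inverting a Perturbing Distribution

The Fourier transform $\hat f(\xi)=\int e^{i\xi y}f(dy)$ may have zeros, so we invert it only near the origin. This is the local inversion familiar from Wiener's lemma.

Let $\psi$ be the Fourier transform of a fixed smooth even probability density supported in $[-\frac12,\frac12]$. Then $K=\psi^2/\int\psi^2$ is an even probability density of finite variance, and $\hat K$ vanishes outside $[-1,1]$.

Fix $0<\eta\le1/10$, and define a kernel of de la Vallée Poussin type:

$$\Phi(y)=\frac{\eta\,\sin(y/\eta)\,\sin(y/\eta+2y)}{\pi y^2}\,\psi(y).$$

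This is a Schwartz function. The transform of the fraction equals one on $[-2,2]$, so $\hat\Phi=1$ on $[-1,1]$. Since $|\psi|\le1$, the Cauchy–Schwarz inequality gives $\|\Phi\|_1\le\sqrt{1+2\eta}\le1+\eta$. Throughout this section, $C$ denotes constants that depend only on $\eta$.

For $1\le s\le L$, put $K_s(y)=K(y/s)/s$ and $\Phi_s(y)=\Phi(y/s)/s$, and define

$$G(y)=\Big(1+\frac{|y|}s\Big)^2\Big(1+\frac{|y|}L\Big)^2,\qquad \omega=\frac1{s^2G},\qquad\|\phi\|_G=\int|\phi|\,G .$$

Since $G(x+y)\le G(x)G(y)$, we have

$$\|\phi_1*\phi_2\|_G\le\|\phi_1\|_G\|\phi_2\|_G,\qquad|\phi|*\omega\le\|\phi\|_G\,\omega .\tag{2}$$

Also $y^2\omega(y)\le(1+|y|/L)^{-2}$, and the right side has integral $2L$. Finally, define the Taylor remainder

$$r_t(y)=\Phi_s(y)-\Phi_s(y-t)-t\,\Phi_s'(y)=-t^2\int_0^1(1-x)\,\Phi_s''(y-xt)\,dx .\tag{3}$$

**Lemma 3.1** *For $|t|\le L$ we have $\|r_t\|_G\le Ct^2/s^2$. If $f$ is $L$-bounded, then $\kappa=\int r_t\,f(dt)$ satisfies*

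$$\|\kappa\|_G\le C/s^2,\qquad\int\kappa=0,\qquad\hat f=1-\hat\kappa\ \text{ on }[-1/s,1/s].$$

**Proof:** Since $G(sz)\le(1+|z|)^4$, we have $\|\Phi_s^{(j)}\|_G\le Cs^{-j}$ for $j=0,1,2$. Translation by $t$ multiplies the norm by at most $G(t)\le4(1+|t|/s)^2$. For $|t|\le s$, use the integral in (3). For $|t|>s$, bound the three terms in (3) separately. Both cases give $Ct^2/s^2$.

Integrating against $f$ bounds $\|\kappa\|_G$. Since $f$ has mean zero, $\kappa=\Phi_s-f*\Phi_s$, which gives the other two claims. ■

### 3.2 The Universal Perturbing Distribution

Let $T$ be a large parameter, and set

$$a=(3T/2)^{1/3},\qquad s=\eta a,\qquad L=T/\eta+1 .$$

Asymptotic notation refers to $T\to\infty$ with $\eta$ fixed. Define a core $g$, a level function $\ell$ and a tail $\tau$ by

$$g(y)=\frac3{5a}\big(1-|y/a|^5\big)_+,\qquad\ell(u)=\frac3{5a}\big(1-u^{5/3}\big)_+,\qquad\tau(y)=\frac{\ell(|y|/T)}{y^2}.$$

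Direct integration gives, for $u\ge0$,

$$\int g=1,\qquad\int y^2g=\frac{a^2}4,\qquad\int y^2\tau=\frac{3T}{4a}=\frac{a^2}2,\qquad\int\big(g-\ell(u)\big)_+=\min(u,1)^2.\tag{4}$$

On the support of $g$ we have $G\le C$, so $g\le Cs^2\omega/a$. By (2) and Lemma 3.1, there is $A\ge1$, depending only on $\eta$, such that

$$|r_t|*g\le At^2\omega/a\qquad(|t|\le L).\tag{5}$$

Put $\gamma=\eta/A$ and define

$$h_1(y)=\begin{cases}A\,\omega(y)/a,&|y|\le\gamma T,\\(1+\eta)\,\tau(y),&|y|>\gamma T,\end{cases}\qquad\quad h=(1+\eta)h_1+\eta^2\omega/a .$$

Our perturbing density is

$$w=\frac{K_s*(g+h)}S,\qquad S=\int(g+h)\ge1.\tag{6}$$

We first show that the tail absorbs almost all of any single jump.

**Lemma 3.2** *Uniformly for $0<|t|\le L$,*

$$\int\big(t^{-2}\,|r_t|*g-h_1\big)_+\le\frac{1+\eta+o(1)}{T^2}.$$

**Proof:** By (5), only the region $|y|>\gamma T$ contributes. Since $\Phi$ is Schwartz and $a,s=O(T^{1/3})$,

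$$\int_{|y|\ge\sqrt T}|\Phi_s^{(j)}|*g=O(T^{-10})\qquad(j=0,1,2).\tag{7}$$

If $|t|\le\gamma T/2$, the integral form of (3), together with (7), bounds the whole contribution by $O(T^{-10})$.

Now let $|t|>\gamma T/2$ and $u=|t|/T$. Bound $|r_t|$ by its three terms in (3). By (7), up to an error $O(T^{-10})$ we need only keep the translated term $(|\Phi_s|*g)(y-t)$, and only on the window $|y-t|\le\sqrt T$.

The function $\ell$ and its Lipschitz constant are at most $1/a$. Hence $t^2\tau(y)=\ell(u)+O(T^{-1/2}/a)$ on this window, and the error integrates to $O(1/a)$. The quantity to be bounded is therefore at most

$$t^{-2}\int\big(|\Phi_s|*g-(1+\eta)\ell(u)\big)_+\;+\;o(T^{-2}).$$

Since $\|\Phi_s\|_1\le1+\eta$, the integrand is at most $|\Phi_s|*(g-\ell(u))_+$. By (4), its integral is at most $(1+\eta)u^2$. Finally, $u^2/t^2=1/T^2$. ■

**Theorem 3.2** *For all sufficiently large $T$, every law with mean zero and variance at most one covers $w$ at cost $\exp((1+3\eta)/T^2)$. The density $w$ is even, and its variance is at most $(\frac34+C_0\eta)a^2$ for an absolute constant $C_0$.*

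**Proof:** First let $f$ be $L$-bounded. Take $\kappa$ from Lemma 3.1, and put $\rho=|\kappa|$ and $\chi=(\rho*g-h_1)_+$. Since $\int t^2f(dt)\le1$ and $h_1\ge0$,

$$\rho*g-h_1\le\int_{t\ne0}t^2\big(t^{-2}|r_t|*g-h_1\big)\,f(dt).$$

Lemma 3.2 gives $\|\chi\|_1\le(1+\eta+o(1))/T^2$, uniformly in $f$.

For $\gamma T<|y|\le T$ we have $\omega(y)\ge1/(16y^2)$, and $\tau$ vanishes for $|y|>T$. Therefore

$$\eta^2\omega/a\le h\le C\omega/a .$$

By (2), it follows that $\rho*h\le\epsilon h$, where $\epsilon=C/s^2=o(1)$. For large $T$ we also have $h_1\le h/(1+\eta)\le(1-2\epsilon)h$. Hence

$$\rho*(g+h)\le(1-\epsilon)h+\chi .$$

Convolving repeatedly with $\rho$ and summing the geometric series gives

$$\sum_{n\ge1}\rho^{*n}*(g+h)\le h+\tilde\chi,\qquad\text{where }\ \tilde\chi=\sum_{n\ge0}\rho^{*n}*\chi .\tag{8}$$

Since $\|\rho\|_1=o(1)$, we have $\|\tilde\chi\|_1\le(1+2\eta)/T^2$ for large $T$.

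Now let $v_0=\sum_{n\ge0}\kappa^{*n}*(g+h)$, a series that converges in $L^1$. By (8), $v_0+\tilde\chi\ge0$. Since $\int\kappa=0$, we have $\int v_0=S$. On the support of $\hat K_s$,

$$\hat f\,\hat v_0=(1-\hat\kappa)\,\hat v_0=\hat g+\hat h .$$

Thus $f*K_s*v_0=Sw$. The function $v=K_s*(v_0+\tilde\chi)/S$ is nonnegative, satisfies $f*v\ge w$, and has mass at most $1+(1+2\eta)/T^2$.

For a general $f$, Lemma 2.2 divides this cost by $1-\eta^2/T^2$. The result is at most $\exp((1+3\eta)/T^2)$.

All functions in (6) are even. By (4) and the bound on $y^2\omega$, the variance of $w$ is at most

$$\eta^2a^2\int y^2K+\frac{a^2}4+(1+\eta)\Big(\frac{2\eta T}a+(1+\eta)\frac{a^2}2\Big)+\frac{2\eta^2L}a .$$

Here $T/a=2a^2/3$ and $L\le2T/\eta$, and $K$ does not depend on $\eta$. This gives the stated bound. ■

Choose $T^2=(1+3\eta)d/\ln\lambda$. By Lemma 2.1, $d$ independent draws from $w$ form a $\lambda$-universal perturbation. Since $\eta$ can be arbitrarily small, the upper bound of Theorem 3.1 follows.

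### 3.3 The Matching Lower Bound

Now let $T^2=d/\ln\lambda\to\infty$ and $a=(3T/2)^{1/3}$, with $\eta$ fixed. Let $W$ be $\lambda$-universal. Assume either that $W$ is a product perturbation or that $\lambda\to1$. Let $\mu$ be the average of its $d$ marginal laws, so that $\operatorname{var}(W)=\int y^2\,d\mu$.

**Lemma 3.3** *Uniformly over intervals $I$ and $\eta T\le|t|\le T$,*

$$t^2\,\mu(t+I)\ge\mu(I)-t^2/T^2-o(1).$$

**Proof:** Put $p=1/t^2$. Take $\mathcal D=\{0,t\}^d$, and give weight $p^j$ to each record with $j$ nonzero coordinates. We compute all success probabilities with these weights and omit the common normalizing factor $(1+p)^{-d}$.

Let $Y_i=t(B_i-p)$, with independent Bernoulli$(p)$ variables $B_i$. This perturbation is standard. After removing the known shift, each observed coordinate is $0$, $t$ or $2t$. The largest joint weights of a record value and these observations are $1-p$, $p$ and $p^2$. The problem factors over coordinates, so the best single guess against $Y$ has success $(1+p^2)^d$. Every single guess against $W$ therefore has success at most $\lambda(1+p^2)^d$.

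Write $\alpha_i=P(W_i\in I)$ and $\beta_i=P(W_i\in t+I)$. Their averages are $\alpha=\mu(I)$ and $\beta=\mu(t+I)$.

Suppose that $W$ is a product perturbation. In coordinate $i$, always guessing $0$ has success $1$. Guessing $t$ exactly when $Z_i\in t+I$ has success $1-\beta_i+p\alpha_i$. Using the better rule in each coordinate gives

$$\prod_i\big(1+(p\alpha_i-\beta_i)_+\big)\le\lambda(1+p^2)^d .$$

Since $\ln(1+x)\ge x-p^2$ for $0\le x\le p$, we obtain $p\alpha-\beta\le T^{-2}+2p^2$. Multiplying by $t^2$ proves the claim.

Suppose instead that $\lambda\to1$. Guess the zero record if no coordinate of $Z$ lies in $t+I$. Guess $te_i$ if coordinate $i$ is the only one that does, where $e_i$ is the $i$th unit vector. By the union bound, the success is at least

$$1-d\beta+p\sum_i(\alpha_i-d\beta)=1+dp\alpha-(1+dp)\,d\beta .$$

Here $dp\le\eta^{-2}\ln\lambda=o(1)$ and $\lambda(1+p^2)^d=1+(1+o(1))\ln\lambda$. Hence $p\alpha-(1+o(1))\beta\le(1+o(1))T^{-2}$, and we again multiply by $t^2$. ■

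**Proof of the lower bound in Theorem 3.1:** Apply Lemma 3.3 to the interval $I_t$ centered at zero with half-length $a(|t|/T)^{1/3}$. Divide by its length $|I_t|$ and integrate over $\eta T\le|t|\le T$. The left side becomes

$$\int\left(\int\frac{t^2}{|I_t|}\,\mathbf 1\{y-t\in I_t\}\,dt\right)\mu(dy).$$

A contributing pair has $|t-y|\le a=o(T)$ and $|y|\ge\eta T-a$. Uniformly over such pairs,

$$t^2=(1+o(1))(y^2-a^2),\qquad|I_t|=(1+o(1))\,2a(|y|/T)^{1/3}.$$

For fixed $y$, the contributing $t$ lie in an interval whose length also has the second form. The left side is therefore at most $(1+o(1))\int(y^2-a^2)_+\,d\mu$.

On the right side, substitute $|t|=Tz^3$ and write $F(z)=\mu([-az,az])$. Since $3T/a=2a^2$, we obtain

$$\begin{aligned}(1+o(1))\int(y^2-a^2)_+\,d\mu&\ge2a^2\int_{\eta^{1/3}}^1z\,\big(F(z)-z^6\big)\,dz-o(a^2)\\&\ge2a^2\int_0^1zF(z)\,dz-\Big(\frac14+\eta^{2/3}+o(1)\Big)a^2 .\end{aligned}$$

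Now add the identity

$$\int\min(y^2,a^2)\,d\mu=2a^2\int_0^1z\,(1-F(z))\,dz .$$

The terms in $F$ cancel, leaving $\operatorname{var}(W)\ge(\frac34-\eta^{2/3}-o(1))a^2$. Since $\eta$ is arbitrary, the theorem follows. ■

**Conclusion 3.1** *For fixed $\lambda$, a product perturbation chosen in advance can match all informed product perturbations with a standard deviation larger by a factor of order $d^{1/6}$. No smaller order suffices.*

## 4 Effects of Partial Knowledge of the Data

The lower bound above used unequal priors and allowed no adjustment to the data. We now remove both restrictions, at the expense of the leading constant.

**Definition 4.1** *A menu with $b$ bits per attribute is a set of at most $2^{bd}$ perturbations. Its variance is the largest variance of a member. It is $\lambda$-universal if, for every database $\mathcal D$ and standard $Y$, some member $W$ satisfies (1) for all $k$.*

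The menu is fixed in advance, and a member is selected after the data are known.

**Theorem 4.1** *Fix $\lambda>1$. For large $d$, uniformly in $0\le b\le\sqrt d$, the infimum of the variances of $\lambda$-universal menus with $b$ bits per attribute is*

$$\Theta\Big(\big(d/(1+b)^2\big)^{1/3}\Big).$$

*The upper bound uses product perturbations. The lower bound allows dependent coordinates and needs (1) only for equal priors and $k=1$.*

### 4.1 Data Sets

Give each attribute $i$ a symmetric set $H_i$ of $M$ nonzero *heights* whose mean square is $d$. The corresponding *spike database* consists of the $N=Md$ records $xe_i$ with $x\in H_i$, under equal priors. It has mean zero and identity covariance. An informed designer can protect it with a variance that does not grow with $d$.

**Lemma 4.1** *For every spike database and $1\le k<d$, some product perturbation with variance $k$ in each coordinate satisfies*

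$$R_1\le\frac1k+\frac kd,\qquad P(kr<k/2)\le\frac4k+\frac kd .$$

**Proof:** Let $Y_i$ take each value in $H_i$ with probability $k/N$, and be zero otherwise. Its mean is zero and its variance is $k$.

Let the true record be $xe_i$. With probability $1-k/d$ we have $Y_i=0$. In that case all records $Z_je_j$ with $Z_j\ne0$ have the same likelihood, and the true record is among them. Thus $kr\ge1+B$, where $B$ is binomial with parameters $d-1$ and $k/d$.

We have $E[1/(1+B)]\le1/k$, $E[1+B]\ge k$ and $\operatorname{Var}(B)\le k$. Observation 2.1 and Chebyshev's inequality give the two claims. ■

The case $H_i=\{\pm\sqrt d\}$ already defeats the two distributions of [1], since a record is identified whenever $\|W\|_\infty<\sqrt d/2$. I.i.d. uniform noise of variance at most $d/12$ gives $R_1=1$. I.i.d. gaussian noise of variance at most $d/(16\ln d)$ gives $R_1\ge1-2/d$, by the union bound. Comparing with Lemma 4.1 for $k=\lceil3\lambda\rceil$, and rescaling by $\sqrt k$, proves the following.

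**Conclusion 4.1** *For fixed $\lambda$, i.i.d. uniform and gaussian perturbations need variance $\Omega(d)$ and $\Omega(d/\log d)$, respectively, to be $\lambda$-universal.*

### 4.2 A Lower Bound for All Menus

**Theorem 4.2** *For every $0<\eta\le1/10$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $0\le b\le\sqrt d$, and consider a menu with $b$ bits per attribute and variance at most*

$$\sigma^2=c\,\big(d/(1+b)^2\big)^{1/3}.$$

*There is a spike database with $O((1+b)d/\eta)$ records on which every member has $R_1\ge1-6\eta$. The same bound holds for every perturbation $W'$ that can be coupled to a member $W$ with $E\|W'-W\|_2^2\le1/d$.*

**Proof:** Put

$$m=\lceil3(1+b)/\eta\rceil,\qquad\delta=\frac{\sqrt d}{22m},\qquad r=\frac\sigma\eta .$$

Writing $z=\sqrt d/(1+b)\ge\frac12$, we have $\delta\ge\eta z/88$ and $\sigma=\sqrt c\,z^{1/3}$. We can therefore choose $c$, and then $d_0$, so that

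$$96\sigma^3\le\eta^4\delta,\qquad4r<\delta,\qquad1/(dr^2)\le\eta .\tag{9}$$

*The database.* Divide $[\pi/12,\pi/6]$ into $2m$ equal intervals. For $i\le d$ and $l\le m$, choose $\theta_{il}$ independently and uniformly in interval number $2l-1$. The *group* $(i,l)$ contributes four heights to $H_i$:

$$\pm\sqrt{2d}\,\cos\theta_{il},\qquad\pm\sqrt{2d}\,\sin\theta_{il}.$$

Their mean square is $d$, and their absolute values exceed $\sqrt d/3$.

On this range of angles, the derivatives of sine and cosine exceed $1/4$ in absolute value. Moreover $\frac14\sqrt{2d}\cdot\frac\pi{24m}\ge\delta$. Hence each height has density at most $1/\delta$, and the $4m$ heights of one attribute range over intervals at mutual distance at least $\delta$. In particular, the expected number of these heights within $3r$ of a fixed point is at most $6r/\delta$.

*Few groups are imitated.* Fix a member $W$. Call attribute $i$ *quiet* if $E[W_i^2]\le\sigma^2/\eta$. At most $\eta d$ attributes are not quiet.

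Let $q_{il}$ be the sum of $P(|W_i-x|\le3r)$ over the four heights $x$ of group $(i,l)$. It is a function of $\theta_{il}$ alone. Since $3r<\sqrt d/12$, each of these events requires $|W_i|\ge\sqrt d/4$. For a quiet attribute, averaging over the angles and using (9) gives

$$\sum_lE[q_{il}]\le\frac{6r}\delta\cdot\frac{16\sigma^2}{\eta d}\le\frac{\eta^2}d .$$

Call a group *bad* if its attribute is quiet and $q_{il}>\eta/(md)$. These events are independent, and by Markov's inequality the expected number of bad groups is at most $\eta md$. By the Chernoff bound, there are more than $2\eta md$ bad groups with probability at most

$$e^{-\eta md/3}\le e^{-(1+b)d}.$$

The menu has at most $2^{bd}$ members. We can thus fix the angles so that each member has at most $2\eta md$ bad groups.

*The attack.* Let $W'$ be coupled to a member $W$ as in the statement, and let $Z=X+W'$. Call a record *good* if, with respect to $W$, its attribute is quiet and its group is not bad. The adversary outputs a good record $xe_j$ with $|Z_j-x|\le2r$, if there is one.

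Let $i$ be the attribute of the true record. Consider four events:

- The true record is not good. This has probability at most $3\eta$.
- The true record is good and $|W_i|>r$. This has probability at most $\eta$, by Chebyshev's inequality.
- We have $\|W'-W\|_\infty>r$. This has probability at most $\eta$, by (9).
- Some good record $xe_j$ satisfies $|W_j-x|\le3r$. This has probability at most $md\cdot\eta/(md)=\eta$.

Outside these events, the true record passes the test and no good record of another attribute passes. Every other height of attribute $i$ is at distance at least $\delta-2r>2r$ from $Z_i$. The attack is therefore correct. ■

To deduce the lower bound of Theorem 4.1, take $\eta=1/12$ and $k=\lceil3\lambda\rceil$. Multiply all members of a $\lambda$-universal menu by $\sqrt k$. By Lemma 4.1, on every spike database some scaled member has

$$R_1\le\lambda(1/k+k/d)<1/2$$

once $d$ is large. By Theorem 4.2, the variance of the original menu must exceed $\sigma^2/k$.

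The coupling clause also covers the usual practice of fixing the shape of the noise and tuning its level afterwards.

**Corollary 4.1** *Fix $0<\eta\le1/10$. There is $c'>0$ such that, for large $d$ and every perturbation $W$:*

*(a) On some spike database, every multiple $tW$ of variance at most $c'd^{1/3}$ has $R_1\ge1-6\eta$.*

*(b) On some spike database, every rescaling $(t_1W_1,\dots,t_dW_d)$ of variance at most $c'(d/\log^2d)^{1/3}$ has $R_1\ge1-6\eta$.*

**Proof:** We may assume $0<\operatorname{var}(W)<\infty$ in (a), and normalize it to one. In (b), discard coordinates of zero or infinite variance, which must be zero after any admissible rescaling, and normalize the others to variance one.

Round each multiplier toward zero to a multiple of $1/d$. This does not increase the variance, and it changes the perturbation by at most $1/d$ in expected squared norm. For large $d$, each rounded multiplier has at most $d^2$ possible values. Apply Theorem 4.2 to the menu of rounded perturbations, with $b=1$ in (a) and $b=2\log_2d$ in (b). ■

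### 4.3 Menus That Attain the Bound

We use the available bits to describe roughly how the informed perturbation divides its variance among jump sizes.

For a nonnegative integrable function $\nu$, let $\mathrm{CP}(\nu)$ be the compound Poisson law with transform $\exp(\hat\nu(\xi)-\hat\nu(0))$. Its variance is $\int y^2\nu$. We extract a factor by subtracting a signed function from $\nu$, an idea that goes back to Cramér [5].

**Lemma 4.2** *There are absolute constants $s_0,C_1\ge1$ with the following property. For every integer $n\ge1$ and $L\ge s_0^3n$, there is a family of at most $2^{C_1n}$ zero-mean laws of variance $O((L/n)^{2/3})$ such that every $L$-bounded law covers one of them at cost $1$.*

**Proof:** Use Section 3.1 with $\eta=1/10$ and $s=(L/n)^{1/3}$. Let $f$ be $L$-bounded. Choose $s_0$ so that Lemma 3.1 gives $\|\kappa\|_G\le1/2$. Put

$$\zeta_0=-\sum_{j\ge1}\kappa^{*j}/j,\qquad\zeta=\zeta_0*\Phi_s .$$

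Then $\|\zeta_0\|_G\le C/s^2$ and $\hat\zeta(0)=0$. Also $\exp\hat\zeta=\hat f$ on $[-1/s,1/s]$.

Partition $\mathbb R$ into intervals $J_1,\dots,J_n$ on each of which $(1+|y|/L)^{-2}$ has integral $2L/n$. Each has length at least $2L/n\ge s$. Since $(|\Phi_s|G)(y)\le Cs^{-1}(1+|y|/s)^{-2}$, for every $t$ we have

$$\sum_j\sup_{y\in J_j}(|\Phi_s|G)(y-t)\le C/s .$$

Let $x_j=s\cdot\sup_{J_j}|\zeta|/\omega=s^3\sup_{J_j}|\zeta|G$. Using $G(y)\le G(t)G(y-t)$ in the convolution that defines $\zeta$, we get

$$\sum_jx_j\le s^3\,\|\zeta_0\|_G\cdot C/s\le C_2$$

for an absolute integer $C_2$. Put $n_j=\lceil nx_j\rceil$, and define

$$\nu=\frac\omega s\sum_j\frac{n_j}n\,\mathbf 1_{J_j}.$$

Then $\nu\ge|\zeta|$. Comparing Fourier transforms gives

$$K_s*\mathrm{CP}(\nu)=f*K_s*\mathrm{CP}(\nu-\zeta).$$

So $f$ covers $K_s*\mathrm{CP}(\nu)$, and its centered version, at cost $1$.

This law depends on $f$ only through the nonnegative integers $n_j$, whose sum is at most $(C_2+1)n$. The number of possibilities is at most $\binom{(C_2+2)n}n\le2^{(C_2+2)n}$. The variance is at most

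$$s^2\int y^2K+(C_2+1)\,\frac{2L}{ns}=O(s^2).\qquad■$$

**Proof of the upper bound in Theorem 4.1:** If $b<C_1$, use the single perturbation of Section 3.2. Otherwise put

$$L=1+\sqrt{1+d/\ln\lambda},\qquad n=\min\big(\lfloor b/C_1\rfloor,\lfloor L/s_0^3\rfloor\big).$$

For large $d$ we have $n=\Theta(b)$. Take all products of $d$ laws from Lemma 4.2. This menu has at most $2^{bd}$ members and variance $O((d/b^2)^{1/3})$.

By Lemma 2.2, each coordinate of a standard perturbation covers a law in the family at cost $1+(\ln\lambda)/d\le\lambda^{1/d}$. Lemma 2.1 completes the proof. ■

**Conclusion 4.2** *For fixed $\lambda$, a bounded number of bits per attribute saves only a constant factor in variance. Reducing the overhead to a constant takes on the order of $\sqrt d$ bits per attribute.*

## 5 Discussion and Future Directions

When one distribution must serve every database, the gaussian is far from the best choice. Its variance overhead is at least of order $d/\log d$, while the optimum is of order $d^{1/3}$. The improvement comes from the tails. As $T\to\infty$ and then $\eta\to0$, the tail in (6) carries a vanishing share of the probability and two thirds of the variance. These results concern the overhead alone. On databases where even an informed designer needs large noise, the curse of dimensionality described in [1] remains.

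Independence of the informed designer's coordinates, which is part of the model in [1], is essential. For any $W$, averaging over sign vectors gives some $\xi\in\{\pm1\}^d$ for which $\langle W,\xi\rangle/d$ has variance at most $\operatorname{var}(W)/d$. If $\operatorname{var}(W)=o(d)$ and $N$ is fixed, the records $\xi/N,2\xi/N,\dots,\xi$ are identified with probability tending to one. Yet a standard normal multiple of $\xi$ has unit variance in each coordinate and keeps $R_1\le2/N$ under equal priors.

The results have three limits. Like [1], they concern the linkage of one perturbed record at a time. They measure information loss by variance, and since our noise erases high frequencies, they make no claim about reconstructing fine features of a density. They are also asymptotic, and we have not determined the dimensionality at which the construction overtakes the gaussian.

Two leading constants remain open for fixed $\lambda$: the one for equal priors, and the one for universal perturbations with dependent coordinates. Theorem 4.1 settles the order of growth in both cases.
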